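# Which ROC measures can be estimated efficiently in a sliding window?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The area under the ROC curve (AUC) can be maintained in a sliding window of length $k$ in logarithmic time, because it is a sum over pairs of data points. Most other threshold-free measures, average precision among them, have no such form. Estimating them by grouping data points takes time polynomial in $1/\epsilon$, where $\epsilon$ is the error.

We classify the measures obtained by averaging a confusion-matrix metric over thresholds. The metric may be built from ratios, powers, logarithms and case distinctions. The complexity is decided by whether it has a *rising seam*, an increasing curve in ROC space along which it is not analytic. Without a rising seam, we maintain the measure in time polynomial in $\log(k/\epsilon)$, and the method extends to weighted data. For average precision we use only $O(\log(k/\epsilon))$ amortized operations, which is optimal for $\epsilon=k^{-c}$ with $c\ge4$.

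With a rising seam, polylogarithmic time would solve online Boolean matrix–vector multiplication in nearly quadratic total time. For continuous metrics and weighted data we also separate the two classes unconditionally, in the cell-probe model at high precision: the first needs $O(\log^2k)$ probes per update and the second needs $k^{\Omega(1)}$.

## 1 Introduction

Suppose that a classifier scores a stream of events, and that each true label is revealed after the prediction. To notice when the classifier breaks down, we evaluate it on the latest $k$ events and refresh the result whenever an event arrives.

If we commit to a threshold, the task is trivial. We keep the four counters of the confusion matrix and apply any metric we like. The difficulty begins when we want a summary over all thresholds. For AUC, Brzezinski and Stefanowski [3] spend $O(k)$ time per update. Tatti [15] groups neighboring points and obtains an estimate in $O((\log k)/\epsilon)$ time, and in later work [16] the exact value in $O(\log k)$ time.

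The exact algorithm relies on AUC being a sum over pairs. However, AUC is often not the measure we want. When positives are rare, the usual choice is average precision. When we look for drift, we may want the area between the current ROC curve and a reference curve. In both cases one new point can change every term of the sum nonlinearly. So which of these measures can be monitored quickly?

We answer this question for averages of *piecewise regular* metrics, a class that contains precision, $F_1$, kappa, the Matthews correlation, and their restrictions to algebraically defined regions of ROC space. The answer depends on the curves along which the metric switches from one formula to another. We call such a curve a rising seam if it is strictly increasing. Our results are the following.

(*i*) If there is no rising seam, the measure can be maintained deterministically within error $\epsilon$ in worst-case time polynomial in $\log(k/\epsilon)$. The algorithm also accepts weights (Proposition 1).

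(*ii*) Average precision needs only $O(\log(k/\epsilon))$ amortized operations (Proposition 2). Thus it can be kept to any inverse polynomial error as fast as AUC. This is optimal for comparison-based algorithms (Proposition 3).

(*iii*) Every rising seam can be used to multiply a Boolean matrix by a sequence of vectors online. Unless that problem is solvable in almost quadratic total time, the update time is $k^{\Omega(1)}$ for some $\epsilon=k^{-c}$ (Proposition 4). For these measures a polynomial dependence on $1/\epsilon$ or $k$ cannot be removed.

(*iv*) For continuous metrics and weighted data, the same criterion gives a cell-probe dichotomy that needs no hypothesis (Proposition 5 and Theorem 1).

For example, the squared distance to a reference curve is easy to monitor, while the absolute distance is hard.

The idea is that a ROC curve is increasing. It can cross a decreasing seam only once, so without rising seams it splits into a few groups on which the metric is very smooth. We describe each group by its moments, which makes the error exponentially small. A rising seam, on the other hand, can be crossed again and again, and the pattern of the crossings can store an arbitrary matrix.

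Section 2 defines the measures. Section 3 introduces the supporting structures, and Section 4 uses them for estimation. The lower bounds are in Section 5. We discuss earlier work in Section 6 and open problems in Section 7.

## 2 Preliminaries

A window consists of $k$ points. Point $i$ has a score $s_i$, a label $\ell_i\in\{0,1\}$, and a rational weight $w_i\ge1$. A large score suggests the positive label $1$. The window is *unweighted* if all weights are $1$. An *update* removes the oldest point and adds a new one. Our algorithms allow arbitrary additions and removals, while our lower bounds hold already for a sliding window. Time is measured on a RAM with $O(\log k)$-bit words, and logarithms are in base 2.

Let $N,P>0$ be the total weights of the negative and the positive points. Let $x(s)$ and $y(s)$ be the weights of the negative and the positive points with score at least $s$. The *ROC point* $(x,y)=(x(s),y(s))$ has the confusion matrix $(x,y,N-x,P-y)$.

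A *metric* is a real function $\phi$ of the confusion matrix that does not change when all four entries are scaled by the same factor. The rectangle $[0,N]\times[0,P]$ is a *slice*, and on it we write $\phi_{N,P}(x,y)=\phi(x,y,N-x,P-y)$. We want to maintain the *area*
$$
A_\phi=\frac1P\sum_{i:\,\ell_i=1}w_i\,\phi_{N,P}\bigl(x(s_i),y(s_i)\bigr) \tag{1}
$$
within additive error $\epsilon$. The metric is fixed, and constants may depend on it. Averages over the negative points are symmetric.

Some error must be allowed. One negative followed by $k-1$ positives has average precision $(k-\sum_{i\le k}1/i)/(k-1)$, a fraction with $\Omega(k)$ bits.

**Regular functions.** A *face* is the set of vectors $z\in\mathbb R_{\ge0}^4$ with a prescribed set of non-zero entries. Let $\mathit{ratio}(z)$ be the largest non-zero entry divided by the smallest. A scale-invariant real function $f$ on a face is *regular* if it has the following two properties.

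- There are constants $0<\theta<1$ and $\kappa>0$ such that, for each $z$ in the face, $f$ extends holomorphically to the polydisc $|\zeta_i-z_i|\le\theta z_i$ of the non-zero entries, and $|f|\le\kappa\,\mathit{ratio}(z)^\kappa$ there.
- The value of $f$ at a rational point can be computed within $2^{-b}$ in time polynomial in $b$ and the length of the point.

If $\theta$ is small, a polynomial with non-negative coefficients changes on such a polydisc by at most half of its value. So the ratio of two non-zero homogeneous polynomials of the same degree, with non-negative rational coefficients, is regular. So are its rational powers and its logarithm. Sums, differences and products of regular functions are regular. This covers precision, $F_1$, kappa, the Matthews correlation and mutual information.

**Case distinctions.** A set is *semialgebraic* if it is a Boolean combination of polynomial inequalities. Assume that the confusion matrices are partitioned into finitely many semialgebraic cones $C_j$, defined with integer coefficients. Assume that each *piece* $C_j$ lies in one face, and that $\phi=f_j$ on $C_j$, where $f_j$ is regular on that face.

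For an interior point $p$ of a slice, let $J(p)$ be the set of those $j$ for which $p$ is in the closure of the interior of $C_j$, both taken within the slice. This set is never empty. We call $\phi$ *piecewise regular* if, at every such point,
$$
\phi(p)=f_j(p)\quad\text{for some }j\in J(p). \tag{2}
$$
In other words, a point on a border takes the value of one of its sides. This is automatic if $\phi$ is *continuous*, by which we mean continuous where all four entries are positive. From now on all metrics are piecewise regular.

An *increasing arc* is the graph of a continuous, strictly increasing function on an open interval. Decreasing arcs are defined similarly.

**Definition 1.** A *rising seam* of $\phi$ is an increasing arc in the interior of a slice with rational $N$ and $P$, such that $\phi_{N,P}$ is real-analytic at none of its points.

Table 1 gives examples.

**Table 1.** Here $X=x/N$, $Y=y/P$, and $0<\alpha<1$ is rational. The reference curve is $X=\psi(Y)$, where $\psi$ is a polynomial with rational coefficients that increases from $\psi(0)=0$ to $\psi(1)=1$. Brackets denote indicators.

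| Measure | Metric | Rising seam |
|---|---|---|
| AUC (distinct scores) | $1-X$ | no |
| partial AUC | $\max(0,\alpha-X)$ | no |
| average precision | $y/(x+y)$ | no |
| the same, cut off at a fraction $\alpha$ | $[x+y\le\alpha(N+P)]\,y/(x+y)$ | no |
| squared distance to a reference | $(X-\psi(Y))^2$ | no |
| absolute distance to a reference | $\lvert X-\psi(Y)\rvert$ | yes |
| area above the chance line | $\max(0,Y-X)$ | yes |
| share of positives found at precision $\ge\alpha$ | $[y\ge\alpha(x+y)]$ | yes |

We will use three standard facts [2, 8].

- **(S1)** A first-order formula over the ordered field of reals is equivalent to a formula without quantifiers. Hence a fixed formula can be tested with $O(1)$ arithmetic operations.
- **(S2)** In a semialgebraic family of planar sets with empty interior, each member is a union of points, axis-parallel segments, increasing arcs and decreasing arcs. The number of parts is bounded uniformly over the family.
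- **(S3)** Apart from finitely many points, a planar semialgebraic set with empty interior is locally an analytic curve.

## 3 Supporting data structures for estimating areas

We need two tools. The first sums a polynomial over a group of points. The second tells whether one formula is valid for the whole group.

### 3.1 A tree of moments

We keep a red-black tree whose leaves are the distinct scores in decreasing order. For a node $v$, let $n(v)$ and $p(v)$ be the negative and the positive weight below $v$. For a leaf $u$ below $v$, let $x_v(u)$ and $y_v(u)$ be the negative and the positive weight of the leaves of $v$ up to and including $u$. Given a parameter $d$, node $v$ stores $n(v)$, $p(v)$, the two weights of its first leaf, and the moments
$$
\mathit{mom}_{ij}(v)=\sum_u p(u)\,x_v(u)^i\,y_v(u)^j,\qquad 0\le i,j<d .
$$
If $v$ has children $l$ and $r$, then
$$
\mathit{mom}_{ij}(v)=\mathit{mom}_{ij}(l)+\sum_{a\le i}\sum_{c\le j}\binom ia\binom jc\, n(l)^{i-a}\,p(l)^{j-c}\,\mathit{mom}_{ac}(r).
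$$
By doing the two sums one after the other, we obtain all moments of $v$ with $O(d^3)$ operations. Adding or removing a point changes $O(\log k)$ nodes, rotations included, and so costs $O(d^3\log k)$ operations.

Let $\mathit{box}(v)$ be the closed axis-parallel box spanned by the ROC points of the first and the last leaf of $v$. It may be degenerate. We can compute it while descending from the root. The boxes of the nodes of a fixed depth form a *chain*: they are disjoint, and every point of a box is coordinatewise at most every point of the next box.

### 3.2 Coloring a slice

**Lemma 1.** *Assume that $\phi$ has no rising seam. Then we can give each point $p$ of each slice with rational $N,P$ a color $\chi(p)$ so that*

1. *$f_{\chi(p)}$ is regular on the face of $p$, and $\phi(p)=f_{\chi(p)}(p)$;*
2. *with $O(1)$ operations we can test whether a box has a single color, and find that color;*
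3. *in any chain, only $O(1)$ boxes have more than one color.*

*Proof.* Fix a slice. For $i\ne j$, let $Z_{ij}$ be the set of interior points $p$ with $i,j\in J(p)$. This set has empty interior. Let $\sim$ be the equivalence relation generated by the pairs $i,j$ for which $Z_{ij}$ contains an increasing arc.

Such an arc is not a rising seam, so $\phi_{N,P}$ is analytic on a disc around one of its points. It agrees with $f_i$ on one open subset of the disc and with $f_j$ on another. By the identity theorem, $f_i=f_j$ in the interior of the slice. Hence the same holds whenever $i\sim j$.

Let $Z$ be the union of the boundary of the slice and the sets $Z_{ij}$ with $i\not\sim j$. For $p\in Z$, let $\chi(p)$ be the index of the piece containing $p$. For $p\notin Z$, the set $J(p)$ lies in one equivalence class, and we let $\chi(p)$ be the smallest index of that class. Claim 1 follows from Eq. 2.

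By (S2) and (S3), $Z_{ij}$ contains an increasing arc if and only if it has a non-isolated point near which any two of its points are strictly ordered, the same way in both coordinates. This is a first-order condition on $N$ and $P$. So $\chi$ is first-order definable, and (S1) gives Claim 2.

We have $J(p')\subseteq J(p)$ for all $p'$ near $p$. Thus $\chi$ is locally constant outside $Z$, and a box with several colors meets $Z$. Intersect each set forming $Z$ with each piece, and apply (S2). This covers $Z$ with $O(1)$ single-colored parts, none of which is an increasing arc.

A point or a decreasing arc meets at most one box of a chain, since it has no two distinct comparable points. If an axis-parallel segment meets several boxes, then all but the first and the last are squeezed between two points of the segment. They lie in the segment and have a single color. So each part accounts for at most two boxes with several colors, which proves Claim 3. ∎

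## 4 Estimating areas efficiently

We first treat all metrics without a rising seam, and then speed up the case of average precision.

### 4.1 Metrics without a rising seam

Let $\Lambda\ge2$ be an upper bound for $N+P$. For unweighted data, $\Lambda=k$. Choose $\theta$ and $\kappa$ that work for every $f_j$.

We say that a box is *small* if, for each of the four entries $x$, $y$, $N-x$, $P-y$, the maximum over the box is at most $1+\theta/4$ times the minimum. A node is *good* if its box is small and has a single color. All leaves are good.

For a good node of color $j$, let $q$ be the polynomial that interpolates $f_j$ on the equally spaced $d\times d$ grid spanning the box. In a direction where the box has zero length, we use one grid point. The grid values are computed within $8^{-d}$. Our estimate is $\text{Estimate}(\mathit{root},0,0)/P$.

> **Algorithm 1.** Estimate$(v,x,y)$, where $x$ and $y$ are the negative and the positive weight preceding $v$.
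>
> 1. **if** $v$ is good **then**
> 2. &emsp; compute $q$, and expand $q(x+X,y+Y)=\sum_{i,j}q_{ij}X^iY^j$;
> 3. &emsp; **return** $\sum_{i,j}q_{ij}\,\mathit{mom}_{ij}(v)$;
> 4. $l,r\leftarrow$ the children of $v$;
> 5. **return** Estimate$(l,x,y)$ + Estimate$(r,\,x+n(l),\,y+p(l))$.

**Proposition 1.** *Assume that $\phi$ has no rising seam, and let $b=\lceil\log(\Lambda/\epsilon)\rceil$. For a suitable $d=O(b)$, the estimate is within $\epsilon$ of $A_\phi$. An update followed by an estimate visits $O(\log\Lambda\log k)$ nodes. At each node it uses $O(b^3)$ arithmetic operations and $O(b^2)$ evaluations of the functions $f_j$. If the weights are fixed-point numbers of $O(b)$ bits, the worst-case time is polynomial in $b$.*

*Proof.* Consider a good node of color $j$ whose box has width $h>0$. The two spanning corners are ROC points, so the non-zero entries are in $[1,\Lambda]$ throughout the box. Write $K=\kappa\Lambda^\kappa$.

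Around any point of the box, $f_j$ is a holomorphic function of $x$, bounded by $K$, on a disc of radius $\theta\min(x,N-x)\ge4h$. Cauchy's estimate gives $|\partial_x^df_j|/d!\le K(4h)^{-d}$. Hence interpolation in $x$, denoted by $I_x$, has error at most $K4^{-d}$. If $h=0$, it has no error. The same holds for $I_y$.

With $d$ equally spaced points, the $i$th Lagrange polynomial is bounded by $\binom{d-1}{i}$ between the extreme points. So $I_x$ and $I_y$ have norm at most $2^{d-1}$. Since
$$
f_j-I_xI_yf_j=(f_j-I_xf_j)+I_x(f_j-I_yf_j),
$$
exact grid values give error at most $K2^{-d}$. The inexact values add at most $4^d8^{-d}$. With $d=\lceil\log((K+1)/\epsilon)\rceil$, we get $|q-\phi_{N,P}|\le\epsilon$ on the box.

Line 3 returns the sum of $p(u)\,q(x(u),y(u))$ over the leaves $u$ of $v$, where $(x(u),y(u))$ is the ROC point of $u$. The nodes at which the recursion stops partition the leaves, and the weights $p(u)$ sum to $P$. This proves the error bound.

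Along a chain, each of the four entries is monotone, and its values at ROC points are in $\{0\}\cup[1,\Lambda]$. It can pass between zero and non-zero once, and change by a factor $1+\theta/4$ only $O(\log\Lambda)$ times. Together with Lemma 1, this shows that each depth has $O(\log\Lambda)$ nodes that are not good. Every visited node is the root or a child of such a node.

Interpolating and expanding one variable at a time takes $O(d^3)$ operations. For weights of $O(b)$ bits, all numbers are rationals of length polynomial in $b$. ∎

The proof uses only the ratio between the total weight and the smallest weight. Consequently it also covers exponential decay with a rational factor $\lambda<1$, if we drop the points whose decayed weight is below some $\delta$. By scale invariance, we can give the $t$th point the permanent weight $\lambda^{-t}$, as in [7]. The operation counts of Proposition 1 then hold with $\Lambda=k/\delta$.

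### 4.2 Average precision in logarithmic time

For unweighted data, Proposition 1 uses $O(\log^5(k/\epsilon))$ operations. We now reduce the exponent to 1 for average precision. There are two changes. We use much smaller groups, refreshed only occasionally, so that points far from the top need few terms. We also replace monomials by exponentials, so that shifting a group costs $O(1)$ operations per term.

**Proposition 2.** *Let $b=\lceil\log(k/\epsilon)\rceil$. The average precision of at most $k$ unweighted points can be maintained deterministically within $\epsilon$, using $O(b)$ amortized operations on $O(b)$-bit numbers per addition or removal. Initialization takes $O(kb)+k^{3/4}b^{O(1)}$ operations. In particular, for $\epsilon=k^{-c}$ the amortized time is $O(\log k)$.*

We need the following approximation.

**Lemma 2.** *Let $\eta=1/(6R^2)$, and let $d\ge1$ satisfy $d\eta\le1/2$. Write $u_j=1-j\eta$ for $0\le j<d$. For each integer $1\le a\le2R^2$ there are rationals $c_j$, with $|c_j|\le(e/\eta)^d$, such that*
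$$
\Bigl|\frac1i-\sum_{j<d}c_ju_j^i\Bigr|\le2\Bigl(\frac{i-a}{a}\Bigr)^d\qquad\text{for all integers }i\ge a .
$$

*Proof.* Let $L_j$ be the Lagrange polynomials of the points $u_j$, and set
$$
c_j=u_j^{-a}\int_0^1u^{a-1}L_j(u)\,du .
$$
We have $|L_j|\le\eta^{-d}$ on $[0,1]$, and $u_j^{-a}\le e^{2d\eta a}\le e^d$. This bounds $c_j$.

Write $\delta=i-a$, so that $1/i=\int_0^1u^{a-1}u^\delta\,du$. The sum in the claim is the same integral with $u^\delta$ replaced by its interpolant. On $[0,1]$, the $d$th derivative of $u^\delta$ is at most $\delta^d$, and $|u-u_j|\le\max(1-u,d\eta)$. So the error is at most
$$
\frac{\delta^d}{d!}\int_0^1u^{a-1}\bigl((1-u)^d+(d\eta)^d\bigr)du\le\frac{\delta^d}{a(a+1)\cdots(a+d)}+(e\eta\delta)^d .
$$
Since $e\eta\le1/a$, both terms are at most $(\delta/a)^d$. ∎

*Proof (of Proposition 2).* List the points by decreasing score, and append $k$ dummy negatives. Let $y_i$ be the number of positives among the first $i$ entries. If entry $i$ is the last one with its score, let $m_i$ be the number of positives with that score. Otherwise let $m_i=0$. The average precision is
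$$
\frac1P\sum_i\frac{m_iy_i}{i}. \tag{3}
$$
In $O(\log k)$ time, a search tree with counters turns an addition or a removal into one list operation at a known position and $O(1)$ changes of the values $m_i$.

*Layers.* Let $R_0$ be the smallest power of 16 that is at least $\max(b,2^{16})$, and let $R_{l+1}=R_l^2$. We cut the list into a *head*, followed by one *layer* for each $R_l<k$. The layer with parameter $R$ is rebuilt after every $T=R^{3/4}$ list operations, and exactly $R$ entries then precede it. Between rebuilds, this number stays within $T$ of $R$. Hence the head has $O(b)$ entries, and a layer ends by position $2R^2$. Each period divides the next, so when a layer is rebuilt, so are all earlier layers.

*Blocks.* Let $\rho=R^{-1/4}$, $a_0=R$, and $a_{t+1}=a_t+\lceil\rho a_t\rceil$. A rebuild cuts the layer into $O(R^{1/4}\log R)$ *blocks*, where block $t$ gets the positions in $(a_t,a_{t+1}]$. A new entry joins the block, or the head, of its successor.

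Let $a=a_t-T\ge a_t/2$. Until the next rebuild, every position $i$ in block $t$ satisfies
$$
0<i-a\le\lceil\rho a_t\rceil+2T\le4\rho a_t\le8\rho a\le R^{-1/16}a .
$$
Apply Lemma 2 with this $a$ and $d=\lceil16(b+2)/\log R\rceil\le R+2$. Replacing $1/i$ by $\sum_jc_ju_j^i$ has error at most $2^{-b-1}\le\epsilon/(2k)$. Doing so in all layers changes Eq. 3 by at most $\epsilon/2$.

Note that $d\log R=O(b)$, and so $|c_j|\le2^{O(b)}$. The points $u_j$ are shared by the whole layer. The coefficients depend only on $R$ and $t$, and we precompute them to $O(b)$ bits. We also precompute $u_j^o$ for $|o-R|\le T$. These tables take $k^{3/4}b^{O(1)}$ operations.

*Summaries.* For a sublist $S$, we store its length, its number of positives $Y(S)$, and, for each $j<d$,
$$
U_j(S)=u_j^{|S|},\qquad E_j(S)=\sum_im_iu_j^i,\qquad H_j(S)=\sum_im_iy_iu_j^i .
$$
Here $i$ and $y_i$ are counted from the start of $S$. For a concatenation,
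$$
\begin{aligned}
U_j(SS')&=U_j(S)\,U_j(S'),\\
E_j(SS')&=E_j(S)+U_j(S)\,E_j(S'),\\
H_j(SS')&=H_j(S)+U_j(S)\bigl(H_j(S')+Y(S)\,E_j(S')\bigr).
\end{aligned} \tag{4}
$$
Each block is a balanced tree with these summaries. The blocks of a layer are the leaves of another balanced tree. At each of these leaves, we multiply $E_j$ and $H_j$ by the coefficient $c_j$ of the block, and we continue upwards with Eq. 4. If $o$ entries precede the layer, $Y$ of them positive, then by linearity the approximate sum over the layer is $\sum_ju_j^o(H_j+YE_j)$, read at the root.

*Running time.* Changing one entry recomputes $O(\log R)$ summaries in one layer, at cost $O(d\log R)=O(b)$. An estimate sums the head directly and reads the root of every layer. This costs $O(b)+\sum_lO(1+b/2^l)=O(b)$.

A rebuild joins the blocks, moves at most $T$ entries across the front border of the layer, and splits the layer again. The joins, the splits and the upper tree cost $O(bR^{1/4}\log R)$. We build a new tree for the moved entries at cost $O(Td')$, where $d'$ is the number of terms in the receiving layer. Dividing by $T$ and summing over the layers gives $O(b)$.

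*Rounding.* We use fixed-point numbers with $f$ fractional bits and truncate the products. The computed values of $U_j$ stay in $[0,1]$, and all true values are at most $2^{O(b)}$ in absolute value. By Eq. 4, the error of a quantity at a node is at most the sum of its errors at the children plus a local term. The local term is $2^{-f}$ for $U_j$. For $E_j$ it is $2^{O(b)}$ times the error bound of $U_j$, and for $H_j$ it is $2^{O(b)}$ times the error bounds of $U_j$ and $E_j$.

There are $O(k)$ nodes, and each path to the root contains one multiplication by $c_j$. So the total error is $2^{O(b)-f}$, which is below $\epsilon/2$ for some $f=O(b)$. Summaries are always recomputed from the children, so errors do not build up over time. ∎

**Proposition 3.** *If $\epsilon<k^{-3}/2$, then a deterministic algorithm that accesses the scores only by comparisons needs $\Omega(\log k)$ amortized comparisons to maintain average precision.*

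*Proof.* Let $k$ be even, and fill the window with $k/2$ positives and $k/2$ negatives with distinct scores. The orders consistent with the comparisons made are the linear extensions of a partial order, and these are connected by swaps of neighbors. Swapping a positive with a neighboring negative changes Eq. 3 by at least $k^{-3}>2\epsilon$, so it cannot connect two orders that receive the same estimate. Hence an order with alternating labels is the only linear extension of its partial order. There are at least $((k/2)!)^2$ such orders, which forces $\Omega(k\log k)$ comparisons. ∎

## 5 Lower bounds for rising seams

Throughout this section, $\phi$ has a rising seam. We first show how a constant number of estimates detects the points that lie next to the seam. We then use this in two lower bounds.

### 5.1 Isolating the seam

By scaling, we may assume that the seam lies in a slice with integer sides $N_0$ and $P_0$. It is contained in the union of the boundaries of the pieces, since $\phi$ is analytic elsewhere. By (S3), near some point of the seam this union is a single analytic curve $x=g(y)$ with $g'>0$. Each side of the curve lies in one piece.

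Let $f_-$ and $f_+$ be the functions of the left and the right piece. They are not identical on the slice, as otherwise Eq. 2 would make $\phi_{N_0,P_0}$ analytic on the curve. So we can write
$$
(f_+-f_-)(g(y)+h,\,y)=h^r\,a(h,y),
$$
where $r\ge0$ is an integer, $a$ is analytic, and $a(0,\cdot)$ is not identically zero. If $\phi$ is continuous, then $r\ge1$.

By moving along the curve and shrinking the neighborhood, we find a short interval $I=[y_0,y_1]$ and constants $\beta,\gamma,a_0>0$, all rational, such that this description holds for $y\in I$ and $|h|\le\beta$, with
$$
g'(y)\ge\gamma,\qquad a_0\le|a(h,y)|\le2a_0 .
$$
In particular, $a$ has a constant sign.

For a large integer $m$, let $N=mN_0$, $P=mP_0$, and $G(y)=m\,g(y/m)$. Let $q=r+2$ and $Q=3q$. For $0<\tau\le1$, define the finite difference
$$
\Delta(x,y)=\sum_{j=0}^q(-1)^j\binom qj\,\phi_{N,P}(x-3j\tau,\,y).
$$

**Lemma 3.** *Let $y\in mI$ and $h=x-G(y)$, with $|h|\le\beta m/2$. If $h<0$ or $h>Q\tau$, then $\Delta(x,y)=O((\tau/m)^q)$. If $0<h<3\tau$, then*
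$$
\Delta(x,y)=(h/m)^r\,a(h/m,\,y/m)+O((\tau/m)^q).
$$

*Proof.* Scale back by $m$. In the first case, all $q+1$ points lie on one side of the seam. So $\Delta$ is a $q$th difference of $f_-$ or of $f_+$ with step $3\tau/m$, and both functions have bounded $q$th derivatives near the seam. In the second case, only the point with $j=0$ lies on the right. So $\Delta$ is a $q$th difference of $f_-$, plus the value of $f_+-f_-$ at that point. ∎

### 5.2 Multiplying matrices with a sliding window

In *online matrix–vector multiplication* (OMv) [12], we receive a Boolean $L\times L$ matrix $M$ and then $L$ Boolean vectors $v$. We must report each Boolean product $Mv$ before seeing the next vector.

Let $\mu\in[2,3]$ be the infimum of the exponents $e$ for which a randomized algorithm solves OMv in total time $O(L^e)$. The only hypothesis that we will use is $\mu>2$. It holds, for instance, unless two Boolean matrices can be multiplied in time $L^{2+o(1)}$.

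**Proposition 4.** *Assume that $A_\phi$ can be maintained within $k^{-r-2}$ in an unweighted sliding window with distinct scores, in $O(k^\delta)$ amortized time, initialization included. The algorithm may be randomized, with each estimate correct with probability at least $2/3$. Then OMv can be solved in time $L^{2+2\delta}\log^{O(1)}L$. Consequently, $\delta\ge\mu/2-1$.*

*Proof.* Set $\tau=1$ and $m=c_2L^2$, where $c_1\ll c_2$ are large integer constants. The window has length $k=N+P=\Theta(L^2)$. For an integer $y\in mI$, choose an integer $z(y)\in[G(y)+1,\,G(y)+2]$. We obtain one by a binary search for the last integer point in the left piece, and adding 2. Note that $z$ is non-decreasing.

*The initial window.* For $1\le i,t\le L$, we create a positive point, called *marker* $(i,t)$, with the ROC point
$$
y_{it}=\lceil my_0\rceil+c_1Li+t,\qquad x_{it}=z(y_{it})+Q(3t+M_{ti}-2).
$$
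For large $c_2$, we have $y_{it}\in mI$. For a fixed $i$, the values $x_{it}$ increase with $t$. They lie between $l_i=z(y_{i1})$ and $l_i'=z(y_{iL})+3QL$. *Block* $i$ consists of $l_i'-l_i$ negatives, with the markers $(i,t)$ placed at their positions among them. By decreasing score, the window is
$$
\text{fillers, gap }0,\ \text{block }1,\ \text{fillers, gap }1,\ \ldots,\ \text{block }L,\ \text{fillers, gap }L .
$$
The *fillers* are the remaining positives, and the *gaps* are the remaining negatives.

An inner gap has $l_{i+1}-l_i'\ge\gamma(c_1-1)L-1-3QL$ points, which is at least $2QL$ for large $c_1$. The two outer gaps have $\Omega(m)$ points. The sizes of the gaps and the ROC points of the fillers do not depend on $M$.

*Moving the blocks.* For each vector $v$, we go through $s=1,\ldots,L$, and for each $s$ through $j=0,\ldots,q$. In *configuration* $(v,s,j)$, block $i$ is shifted horizontally by
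$$
\sigma_i=Q(v_i-3s)-3j .
$$
Equivalently, gap $i$ has $\sigma_{i+1}-\sigma_i$ more points than initially, where $\sigma_0=\sigma_{L+1}=0$.

Between consecutive configurations of one vector, only the outer gaps change, each by at most $2Q$. When a new vector begins, the inner gaps change by at most $2Q$ and the outer gaps by at most $5QL$. Call these bounds the *budgets* of the transition. They do not depend on the vectors. Over the whole run they sum to $2QL$ for an inner gap and to $O(L^2)$ for an outer gap. So for large $c_2$, the initial size of each gap covers its total budget.

We insert the initial points in such an order that, in each transition, exactly the budgeted number of points expires from each gap. The new points are negatives with fresh scores. Each gap receives as many as its budget plus the desired change, which is a non-negative number. The changes sum to zero, so this is a valid sequence of updates. The run has $O(L^2)$ updates.

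*Reading the product.* We run a second copy in the same way, with the zero matrix in place of $M$. Let $A_j$ and $A_j'$ be the areas of the two copies in configuration $(v,s,j)$, and let
$$
D=P\sum_{j=0}^q(-1)^j\binom qj(A_j-A_j').
$$
The fillers cancel. What remains is the sum of $\Delta(x,y_{it})$ over the markers of the first copy, minus the same sum for the second copy. In the first copy,
$$
x=z(y_{it})+Q\bigl(3(t-s)+M_{ti}+v_i-2\bigr).
$$
The factor multiplying $Q$ is zero exactly when $t=s$ and $M_{si}=v_i=1$. In that case $1\le h\le2$. In all other cases $h<0$ or $h>Q$, and this includes every marker of the second copy.

By Lemma 3, each $i$ with $M_{si}=v_i=1$ contributes a term of absolute value at least $a_0m^{-r}$, and these terms have the same sign. The remainder is $O(L^2m^{-q})=O(m^{-r-1})$. Replacing the areas by their estimates adds at most $2^{q+1}Pk^{-r-2}=O(m^{-r-1})$. So $(Mv)_s=1$ if and only if the estimate of $|D|$ exceeds $a_0m^{-r}/2$.

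For a randomized algorithm, we use the median of $O(\log k)$ independent runs. The total time is $L^{2+2\delta}\log^{O(1)}L$. ∎

### 5.3 An unconditional bound

Next we use weights to remove the hypothesis. In the *cell-probe model*, the memory consists of initially blank cells of $\omega$ bits with $\omega$-bit addresses. Nothing else is kept between updates. We count only the *probes*, that is, the reads and the writes of cells. A problem of *precision* $b$ has $\epsilon=2^{-b}$, and its weights are multiples of $2^{-b}$ in $[1,k^2]$.

**Proposition 5.** *Assume that $\phi$ is continuous and has a rising seam. There is a constant $c$ such that, for infinitely many $k$ and all $c\log k\le b\le k$, maintaining $A_\phi$ in a sliding window with precision $b$ requires*
$$
\Omega\Bigl(\min\Bigl(\frac b{\log k},\ \frac{b\sqrt k}{\omega}\Bigr)\Bigr)
$$
*expected amortized probes per update. This holds even if each estimate may be wrong with probability $1/k$.*

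*Proof.* Recall that $r\ge1$. Let $L$ be large and even. We will build a window of length $k=\Theta(L^2)$. Let $B=\lfloor b/(9r+8)\rfloor$, which is at least $\log k$ for large $c$. Set
$$
\tau=2^{-7B},\qquad H=\lceil4L/\gamma\rceil,\qquad m=c_3L^3,
$$
where $c_3$ is a large integer constant. Then $L\le2^B$ and $m\le2^{2B}$. This time $M$ has integer entries in $[2^{4B},2^{4B+1})$, and the $L$ vectors have integer entries in $[2^B,2^{B+1})$.

*The window.* The first point is a positive of weight $\lceil my_0\rceil$. The markers $(i,t)$ follow in lexicographic order. Marker $(i,t)$ gets a weight $w_{it}\in[H,4H]$, a multiple of $\tau^2$, such that its resulting height $y_{it}$ satisfies
$$
w_{it}\,|a(0,y_{it}/m)|=2a_0H\,2^{-4B}M_{ti}\,(1+O(\tau)). \tag{5}
$$
We choose the weights one at a time. The left side is at most $2a_0H$ for $w_{it}=H$, and at least $4a_0H$ for $w_{it}=4H$. So the intermediate value theorem gives an exact solution, which we round. For large $c_3$, all heights are in $mI$.

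Let $x_{it}$ be $G(y_{it})+Q\tau t$, rounded to a multiple of $\tau^2$. Consecutive markers are then at least $4L-1$ apart horizontally. Markers with the same $i$ form block $i$, and are separated by single negatives. Each gap between blocks has $L$ negatives of weight 2, and each outer gap has $(q+1)L^2$ of them. One more negative in every gap carries its remaining weight. The last point is a positive that brings the positive weight to $P$.

All weights lie in $[1,k^2]$ and are multiples of $\tau^2$, and hence of $2^{-b}$. The length $k$, the labels and the scores do not depend on $M$.

*Moving the blocks.* Let $u_i\in[1,2]$ be $(2^{-B}v_i)^{1/r}$, rounded to a multiple of $\tau$. In configuration $(v,s,j)$, block $i$ is shifted by $\tau(u_i-Qs-3j)$. A transition changes the weight of each gap by less than 1. To make this change, we let one of the initial negatives of weight 2 expire from the gap, and add a negative of weight in $[1,3]$ to it. We schedule this for the outer gaps in every transition, and for the inner gaps whenever a new vector begins. The configurations of one vector form a *round* of $O(L)$ updates, and these updates do not depend on $M$.

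*Reading the product.* For $j=0$, marker $(i,t)$ has $h=\tau(Q(t-s)+u_i)+O(\tau^2)$. The first and the last point cancel in the finite difference. So Lemma 3 and Eq. 5 give
$$
P\sum_{j=0}^q(-1)^j\binom qjA_j=\pm2a_0H\,2^{-5B}(\tau/m)^r\bigl((Mv)_s+O(2^{5B}L\tau)\bigr),
$$
where $Mv$ is now the integer product. The error inside the parentheses is $O(2^{-B})$. Using estimates adds $O(2^{2B+5B+9rB-b})=O(2^{-B})$ to it. Thus the estimates of a round determine $Mv$ exactly.

*Counting.* Let $\nu$ be the expected amortized number of probes. We may assume that $\nu\le k$. Choose $M$, the vectors, and one of the $L$ rounds uniformly at random, and let $v$ be the vector of that round. By Markov's inequality and the union bound, the following hold together with probability at least $1/2$:

- at most $S=O(k^2)$ cells are written before the round;
- the round makes at most $T=O(L\nu)$ probes;
- all estimates of the round are correct.

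Fix the round, the other vectors and the random bits so that at least half of the pairs $(M,v)$ succeed in this sense. Then at least a quarter of the matrices succeed with at least a quarter of the $2^{BL}$ vectors. Let $M$ be such a matrix.

If $T\log(S+1)\ge BL/2-2$, then $\nu=\Omega(b/\log k)$ and we are done. Otherwise, classify the successful vectors by the set of previously written cells that their round probes. There are at most $(S+1)^T$ classes, so some class has more than $2^{BL/2}$ vectors. A vector in a given $n$-dimensional subspace is determined by $n$ fixed coordinates, so such a subspace contains at most $2^{Bn}$ of our vectors. Hence the class contains $L/2$ linearly independent vectors.

Let $V$ be the matrix with these vectors as columns. Take the lexicographically first set of $L/2$ rows of $V$ that form an invertible matrix. We encode $M$ by

- the addresses and the contents, before the round, of the cells of the class, using $O(T\omega)$ bits;
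- the matrix $V$, using $BL^2/2$ bits;
- the $L/2$ columns of $M$ whose indices are not among the chosen rows, using $2BL^2$ bits.

To decode, we replay the round for each column of $V$, treating the unlisted cells as initially blank. This yields $MV$, from which we solve the missing columns of $M$.

We have encoded at least $2^{4BL^2-2}$ different matrices. So $T\omega=\Omega(BL^2)$, that is, $\nu=\Omega(b\sqrt k/\omega)$. ∎

We can now put the bounds together.

**Theorem 1.** *Let $\phi$ be a piecewise regular metric. There is a constant $c$ for which the following hold.*

1. *If $\phi$ has no rising seam, then $A_\phi$ can be maintained in an unweighted sliding window in time polynomial in $\log(k/\epsilon)$. If $\phi$ has a rising seam and $\mu>2$, then for $\epsilon=k^{-c}$ no algorithm has amortized time $O(k^\delta)$ with $\delta<\mu/2-1$.*
2. *Let $\phi$ be continuous. Consider precision $b$, where $c\log k\le b\le k^{1/8}$, and cells of $b^4$ bits. If $\phi$ has no rising seam, then $O(\log^2k)$ probes per update suffice. If $\phi$ has a rising seam, then $\Omega(b/\log k)$ probes are necessary for infinitely many $k$.*

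*Proof.* The first claim is Propositions 1 and 4. For the second claim, we have $\Lambda\le k^3$, so the algorithm of Proposition 1 visits $O(\log^2k)$ nodes. A node stores $O(b^2)$ moments of $O(b^2)$ bits each, and so fits in $O(1)$ cells. The lower bound is Proposition 5, since $b\sqrt k/b^4\ge b$. ∎

## 6 Related work

Our starting point is the work of Tatti [15], who estimates AUC with groups whose counts grow geometrically, and who raises the questions of weights and exponential decay. Our small boxes are such groups, with a constant growth factor and with moments in place of counts. Tatti [16] later maintained AUC exactly in $O(\log k)$ time, and the $H$-measure with empirical priors in $O(\log^2k)$ time. For the precision–recall area, Gomes et al. [10] avoid sorting the window by keeping it in a search tree, as [3] does for AUC. We know of no earlier bound polynomial in $\log(k/\epsilon)$ for average precision, and of no earlier classification of these measures.

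Summing a smooth kernel with a hierarchy of moments is the idea of the fast multipole method of Greengard and Rokhlin [11], which Callahan and Kosaraju [4] made dynamic. Exponentials were used to make translations cheap by Yarvin and Rokhlin [17], among others. In these works, adding a particle does not move the others. In our setting one update can move every point, and the kernel can be singular along curves. The monotonicity of the ROC curve then decides which singularities matter.

OMv was introduced as a source of lower bounds by Henzinger et al. [12], who conjectured that $\mu=3$. Alman and Vassilevska Williams [1] recently refuted several related conjectures about exact exponents. We have therefore stated Proposition 4 for an arbitrary $\mu$.

Storing a matrix in a geometric structure and selecting its entries with range updates is a known technique; see Chan [5] and Lau and Ritossa [13]. Our reduction does this with a single monotone curve, for an arbitrary seam, and with removals in the order of arrival. The counting step of Proposition 5 adapts the argument of Clifford, Grønlund and Larsen [6] for static matrix–vector products over large finite fields. Using large numbers to outweigh the information in addresses goes back to Miltersen [14].

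Eppstein [9] studied another dynamic problem on ranks. He maintains the point with the largest or the smallest product of two ranks in $O(\sqrt{k\log k})$ time per update.

## 7 Concluding remarks

We have shown that the cost of averaging a metric over thresholds is governed by the direction of its seams. Without a rising seam, the cost is polynomial in the number of digits that we ask for, and average precision is as cheap as AUC. With a rising seam, the window can multiply matrices.

The two lower bounds have different limits. The first concerns ordinary precision and unweighted data, but it needs $\mu>2$. The second is unconditional, but it separates the classes only when $b$ grows faster than $\log^3k$, and it does not by itself exclude time polynomial in $b$. We have not determined the best exponent for the hard measures, and we have not implemented the algorithms.

It would be interesting to know whether every measure without a rising seam admits the $O(\log k)$ bound of average precision. Another natural step is to classify the measures that maximize a metric over thresholds, such as the best Matthews correlation.
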